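# How Local Is Local Generation Bias? A Four-Fifths Threshold for Early Training at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2025) explain text hallucination by a local generation bias, which they measure by the Local Dependency Ratio (LDR). Their main theorem concerns the surrogate gradient flow that describes early training of a two-layer ReLU noise predictor. It states that, for uniform and pairwise independent bits, the LDR eventually exceeds $1-c$ at every width above some $M_c$. We determine how far this statement can be taken in the same model. For every distribution on $[-1,1]^d$, logarithmic width already gives limiting LDR above $2/3$, and at least $4/5-o(1)$ as the noise vanishes. The constant $4/5$ is optimal. Guaranteeing more requires exponential width even under pairwise independence. On the Hadamard code in large dimension, $M_c\ge1.028^d$ for every $c<1/5$ when the noise is small enough in terms of $d$, and for every $c<1/6$ at small noise independent of $d$. On the same code, at small noise and in large dimension, no finite $M_c$ exists for sufficiently small $c$. Thus the original theorem needs a stronger hypothesis.

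## 1 Introduction

Image diffusion models can draw convincing letters and still fail to spell. Lu et al. (2025) trace this failure to denoisers that process each symbol almost without reading the others. Their probe, the LDR, is the share of the squared Jacobian of an output region that comes from the same input region. They identify pairwise independence of the symbols as the key cause, and their Theorem 5.3 asserts that it drives the LDR arbitrarily close to one in wide networks. Neither the necessity of this assumption nor the required width is settled there. We therefore ask:

***How much locality does early training force, and how much of it is due to independence?***

We answer in their model: the long-time behavior of the small-initialization surrogate flow, for a two-layer network with separate neurons for each output. Let $\sigma$ be the noise level. Let $M_c$ be the least width beyond which, with probability at least $0.99$, every region eventually has LDR above $1-c$. Our results give the following bounds.

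| Tolerance | Data and noise | $M_c$ |
|---|---|---|
| $c\ge1/3$ | any data in $[-1,1]^d$, any $\sigma$ | $O(\log d)$ |
| $c>1/5$ | any data in $[-1,1]^d$, $\sigma<\sigma_0(c)$ | $O(\log d)$ |
| $c<1/5$ | Hadamard code, large $d$, $\sigma<\sigma_1(d)$ | $\ge1.028^d$ |
| $c<1/6$ | Hadamard code, large $d$, $\sigma<\sigma_0(c)$ | $\ge1.028^d$ |
| $c<c_0(\sigma,d)$ | Hadamard code, small $\sigma$, $d\ge d_0(\sigma)$ | $\infty$ |

The two exponential bounds use the initialization of Lu et al. with bias scale $r=\sqrt2$. We make three contributions.

**A Floor Without Independence:** At each noise level we find the optimal lower bound on the limiting LDR, over all data in $[-1,1]^d$ and all balanced initializations that give each output a growing neuron.

**An Exponential Width Lower Bound:** We solve the low-noise dynamics on a pairwise independent parity rule. Neurons become trapped away from the coordinate axes, and the network can be driven down to the same floor of $4/5$.

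**A Counterexample at All Large Widths:** At small noise and in large dimension, even the fastest-growing neurons for this rule are nonlocal. We identify the step of the earlier proof that needs three-wise independence.

## 2 Related Work

**Locality and Rules in Diffusion Models.** The closest work is Lu et al. (2025), from which we take the model, the LDR and the growth-rate function. Locality has also been attributed to architecture (Kamb & Ganguli, 2024) and to data statistics (Lukoianov et al., 2025). Hu et al. (2025) study when local denoisers suffice, and Wang et al. (2026) study when parity rules are learned. Bardone et al. (2026) and Wang (2026) analyze the cost of learning higher-order statistics by denoising. We know of no earlier distribution-free LDR bound for this flow, or lower bound on $M_c$. Integrating the denoising objective by parts is standard (Hyvärinen, 2005; Shah et al., 2023).

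**Early Alignment.** The reduction of small-initialization training to gradient ascent on a sphere is due to Maennel et al. (2018). See also Lyu et al. (2021), Boursier & Flammarion (2024) and, for deep networks, Kumar & Haupt (2024). Our trapping mechanism is related to the orthogonal-input analysis of Boursier et al. (2022), in which a neuron cannot recover inputs that start inactive. Here the inputs carry Gaussian noise and the target is that noise, which creates a barrier at the activation boundary.

## 3 Notations

We write $\varphi,\Phi$ for the standard normal density and distribution function, $H=\Phi/\varphi$, and $[v]_+=\max(v,0)$. Once an output coordinate $i$ is fixed, $w_\perp=w-w_ie_i$. Angle brackets $\langle\cdot\rangle$ denote expectation over a clean sample $s\sim p_0$. The letters $C,C'$ and the constants in $O(\cdot)$ are absolute.

## 4 The Limits of Local Generation Bias

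### 4.1 Preliminaries

Fix $\sigma\in(0,1)$ and put $\alpha=\sqrt{1-\sigma^2}$. The input is $x=\alpha s+\sigma\xi$, where $s\sim p_0$ and $\xi\sim\mathcal N(0,I_d)$ are independent. The network predicts $\xi$ by
$$f_i(x)=\sum_{j=1}^m a_{ij}[w_{ij}\cdot x+b_{ij}]_+ .$$
As in Theorem 5.3 of Lu et al., the parameters follow gradient flow, in time $\tau$, on the surrogate loss $-2\mathbb E[f(x)\cdot\xi]$. This is the linearization of the denoising loss at $f=0$.

We drop the indices of a neuron and write $z=(w,b)$. An initialization is *balanced* if $|a|=\|z\|>0$ for every neuron. The *random initialization* is balanced, with independent neurons, a uniform sign for $a$, $w\sim\mathcal N(0,\sigma_{\rm init}^2I)$ and $b\sim\mathcal N(0,r^2\sigma_{\rm init}^2)$. By homogeneity, $\sigma_{\rm init}$ does not affect our statements.

For the Jacobian $J$ of $f$ and a nonempty set of coordinates $\mathcal R$,
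$$\mathrm{LDR}_\tau(\mathcal R)=\mathbb E\left[\frac{\sum_{i,l\in\mathcal R}J_{il}(x)^2}{\sum_{i\in\mathcal R}\|J_i(x)\|^2}\right].$$
If the denominator can vanish, we condition on its being nonzero.

### 4.2 Bounded Data Always Give a High LDR

Let $V(\sigma)$ be the largest $V\ge0$ for which some $\beta>0$ and $\zeta\in\mathbb R$ satisfy, with $N=\sqrt{1+V}$,
$$V+\beta^2\le\beta\Big(\alpha+\frac{\sigma\zeta}N\Big),\qquad \sigma N\beta H(\zeta)\le N^2+\beta^2. \tag{1}$$
Put $\ell(\sigma)=1/(1+V(\sigma))$. Lemma A.2 shows that the maximum exists, that $\ell(\sigma)>2/3$, and that $\ell(\sigma)\to4/5$ as $\sigma\to0$.

**Theorem 4.1.** *Let $p_0$ be any distribution on $[-1,1]^d$. Take any width and any balanced initialization in which each output $i$ has a neuron with $aw_i>0$. Then, for every $\mathcal R$,*
$$\liminf_{\tau\to\infty}\mathrm{LDR}_\tau(\mathcal R)\ge\ell(\sigma).$$
*For every $\sigma$, equality holds for some $d$, $p_0$, $\mathcal R$ and such an initialization.*

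The random initialization meets the hypothesis with probability at least $1-d2^{-m}$. The proof uses Stein's lemma to show that a neuron is rewarded for $w_i$ times its probability of being active. The off-axis weights can only help by changing that probability. The bias does the same job, and the competition between them limits $\|w_\perp\|$.

On general data, neither random initialization nor large width improves the constant $4/5$.

**Proposition 4.2.** *Let $p_0$ be uniform on $\{(1,1),(-1,-1)\}$. For all $\varepsilon,r>0$ there are $\sigma_0,\kappa>0$ such that, for $\sigma<\sigma_0$ and every $m$, the random initialization gives $\limsup_\tau\mathrm{LDR}_\tau(\{1\})\le4/5+\varepsilon$ with probability at least $1-e^{-\kappa m}$.*

### 4.3 Guaranteeing More Takes Exponential Width

Let $n=d+1=2^k$, and index the coordinates by the nonzero $j\in\mathbb F_2^k$. The *Hadamard rule* draws $v\in\mathbb F_2^k$ uniformly and sets $s_j=(-1)^{j\cdot v}$. It is the parity rule $s_js_ls_{j+l}=1$ for $j\ne l$. Its bits are uniform and pairwise independent, so it satisfies Assumption 5.1 of Lu et al.

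**Theorem 4.3.** *Use the Hadamard rule and the random initialization with $r=\sqrt2$. For every $\varepsilon>0$ there are $\sigma_0,\kappa>0$, independent of $d$, and $\sigma_1(d)>0$ such that the following hold with probability tending to one as $d\to\infty$.*

1. *If $\sigma<\sigma_0$ and $m\le e^{\kappa d}$, every neuron of every output $i$ eventually satisfies $\big|w_i^2/\|w\|^2-9/11\big|\le\varepsilon$.*
2. *If $\sigma<\sigma_0$, then at a suitable deterministic width $m\ge1.028^d$, some $i$ has $\limsup_\tau\mathrm{LDR}_\tau(\{i\})\le5/6+\varepsilon$.*
3. *If $\sigma<\sigma_1(d)$, then at a suitable deterministic width $m\ge1.028^d$, some $i$ has $\limsup_\tau\mathrm{LDR}_\tau(\{i\})\le4/5+\varepsilon$.*

By part 1, no neuron aligns with its axis at subexponential width. Parts 2 and 3 each exhibit one bad width, which bounds $M_c$ from below. Part 3 matches Theorem 4.1.

The mechanism is as follows. A positive neuron becomes active on the strings with $s_i=1$. A fraction $\delta$ of the remaining strings is switched off for good, and the rest are held just above the activation boundary. At low noise, the neuron's growth rate and its local share $w_i^2/\|w\|^2$ approach
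$$F(\delta)=\Big(1-\frac\delta2\Big)\sqrt{\frac{1+\delta}2},\qquad g(\delta)=\frac{(1+\delta)^2}{1+4\delta-\delta^2}. \tag{2}$$
Typical neurons have $\delta\approx1/2$, and $g(1/2)=9/11$. Since $F$ is strictly decreasing on $[0,1]$, the exponentially rare neurons with smaller $\delta$ dominate when they are present. At $\delta=1/3$, the share is exactly $4/5$.

### 4.4 No Width Need Bring the LDR to One

**Theorem 4.4.** *For every sufficiently small $\sigma$ and every Hadamard rule with $d\ge d_0(\sigma)$, there is $c_0>0$ such that, under the random initialization with any fixed $r>0$,*
$$\Pr\Big[\limsup_{\tau\to\infty}\mathrm{LDR}_\tau(\{i\})\le1-c_0\text{ for all }i\Big]\to1\qquad(m\to\infty).$$

This contradicts Theorem 5.3 of Lu et al. as stated. The proof of their Theorem A.4 uses $\mathbb E[(w_\perp\cdot s)^2\mid s_i]=\|w_\perp\|^2$. That identity holds for three-wise independent uniform bits, but fails for the Hadamard rule. Our examples do not concern the three-wise independent case, and do not affect their invariant-set result, Theorem 5.2.

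## 5 Discussion

**Does the floor survive depth?** It does for the directions of steepest escape from the origin. We do not claim that deep gradient flow finds these directions.

**Proposition 5.1.** *Let $p_0$ be supported on $[-1,1]^d$. Let $f_i$ be a scalar fully connected ReLU network of any depth $L\ge2$ and any widths, with biases in the first layer only. If its parameters maximize $\mathbb E[\xi_if_i(x)]$ on the Euclidean unit sphere, then $\mathrm{LDR}(\{i\})\ge\ell(\sigma)$.*

**Does the prediction target matter?** Yes. Replace the target $\xi$ by $s$, and let $p_0$ be uniform on $\pm(1,\dots,1)$. The surrogate loss is then invariant under permutations of the entries of each $w$. Weights that start parallel to $(1,\dots,1)$ stay parallel to it, so each coordinate has LDR $1/d$ whenever it is defined. Theorem 4.1 therefore has no dimension-free analogue for clean-data prediction.

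## 6 Conclusion

For the two-layer surrogate flow at low noise, noise prediction alone forces a limiting LDR of about $4/5$ on all data in $[-1,1]^d$. Pairwise independence cannot guarantee more below exponential width, and cannot guarantee LDR arbitrarily close to one at any width. In this model, an LDR near $0.8$ is therefore not evidence of independent symbols. Like the theorem they address, our results do not describe the later phases of training on the full loss.

## References

- Bardone, Merger, Goldt (2026). A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901.
- Boursier, Flammarion (2024). Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.
- Boursier, Pillaud-Vivien, Flammarion (2022). Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS.
- Hu, Liu, Zhang, Gao (2025). Local diffusion models and phases of data distributions. arXiv:2508.06614.
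- Hyvärinen (2005). Estimation of non-normalized statistical models by score matching. JMLR.
- Kamb, Ganguli (2024). An analytic theory of creativity in convolutional diffusion models.
- Kumar, Haupt (2024). Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121.
- Lu, Wang, Lyu, Jiang, Huang, Wang (2025). Towards understanding text hallucination of diffusion models via local generation bias. ICLR. arXiv:2503.03595.
- Lukoianov, Yuan, Solomon, Sitzmann (2025). Locality in image diffusion models emerges from data statistics.
- Lyu, Li, Wang, Arora (2021). Gradient descent on two-layer nets: margin maximization and simplicity bias. NeurIPS.
- Maennel, Bousquet, Gelly (2018). Gradient descent quantizes ReLU network features.
- Neyshabur, Tomioka, Srebro (2015). Norm-based capacity control in neural networks. COLT.
- Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed.
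- Shah, Chen, Klivans (2023). Learning mixtures of Gaussians using the DDPM objective. NeurIPS.
- B. Wang, Finn, Liu (2026). The two clocks and the innovation window. arXiv:2605.10019.
- R. Wang (2026). Denoising is Stein. arXiv:2611.04043.

## A Appendix

### A.1 Limit Directions of a Neuron

Fix the output $i$. Put $N=\|w\|$, $u_s=\alpha w\cdot s+b$ and $Z_s=u_s/(\sigma N)$. The activation probability of the neuron is $P(z)=\langle\Phi(Z)\rangle$. Since $s$ is bounded, $P$ extends smoothly to the points $(0,b)$ with $b\ne0$, where it equals $\mathbf 1\{b>0\}$.

Stein's lemma gives $\mathbb E\,\xi_i[w\cdot x+b]_+=\sigma G(z)$, where $G(z)=w_iP(z)$. The neurons therefore evolve independently:
$$\dot a=2\sigma G(z),\qquad\dot z=2\sigma a\nabla G(z).$$
Because $G$ is $1$-homogeneous, $a^2-\|z\|^2$ is conserved. Define $K=\operatorname{sgn}(a)G(z)/\|z\|$. Then $\frac{d}{d\tau}\log|a|=2\sigma K$, and $z/\|z\|$ performs gradient ascent for $K$ on the sphere.

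Hence $K$ increases to a limit $\Gamma$, which we call the neuron's *rate*, and $|a|=e^{2\sigma\Gamma\tau+o(\tau)}$. Every limit point of $z/\|z\|$ is a critical point of $G$ on the sphere, so it satisfies
$$\nabla G(z)=G(z)\,z/\|z\|^2. \tag{3}$$
Reflecting the $i$-th data coordinate negates both $a$ and $w_i$. We may thus fix the sign of either one when studying a single neuron.

**Lemma A.1.** *Let $p_0$ be supported on $[-1,1]^d$, and let $z$ satisfy (3). If $G(z)=0$, then $w=0$ and $b<0$. Otherwise $b>0$ and $\|w_\perp\|^2\le V(\sigma)w_i^2$.*

*Proof.* Suppose $G=0$. If $P>0$, then $w_i=0$ and $\nabla G=Pe_i\neq0$, contrary to (3). So $P=0$, which means $w=0$ and $b<0$.

Otherwise, reflect and rescale so that $w_i=1$. Write $V=\|w_\perp\|^2$ and $\beta=b$. Let $\rho=\langle\varphi(Z)\rangle/(\sigma N)$. Let $\bar s$ and $\zeta$ be the means of $s_i$ and $Z_s$ under $p_0$ reweighted by $\varphi(Z_s)$. The $b$ and $w_i$ components of (3) are
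$$\rho=\frac{P\beta}{N^2+\beta^2},\qquad P+\rho\Big(\alpha\bar s-\frac{\sigma\zeta}N\Big)=\frac P{N^2+\beta^2}. \tag{4}$$
The first gives $\beta>0$. Eliminating $\rho$ gives $V+\beta^2=\beta(\sigma\zeta/N-\alpha\bar s)$. As $\bar s\ge-1$, the first constraint in (1) follows.

The function $H(\zeta)=\int_0^\infty e^{\zeta y-y^2/2}dy$ is convex. Jensen's inequality under the reweighted measure yields
$$H(\zeta)\le\frac{\langle\Phi(Z)\rangle}{\langle\varphi(Z)\rangle}=\frac{N^2+\beta^2}{\sigma N\beta},$$
which is the second constraint. ∎

**Lemma A.2.** *The maximum $V(\sigma)$ is attained, with equality in both constraints. Moreover,*
$$\frac{\alpha^2}4\le V(\sigma)<\frac12,\qquad V(\sigma)\le\frac14\Big(1+\sigma\sqrt{2\log(25/\sigma)}\Big)^2.$$

*Proof.* The point $(V,\beta,\zeta)=(\alpha^2/4,\alpha/2,0)$ is feasible. Put $\mu=\beta+V/\beta$, so that $V\le\mu^2/4$. The constraints become
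$$\mu\le\alpha+\sigma\zeta/N,\qquad\sigma H(\zeta)\le(\mu+1/\beta)/N.$$

We claim that $H(\zeta)\ge8\zeta-16/3$. This is clear for $\zeta\le0$. We have $H'=1+\zeta H$ and $5.26<H(1.3)<5.28$. So at $1.3$ the difference of the two sides exceeds $0.19$, and its derivative is below $0.17$ in absolute value. Its second derivative is at least $1$ on $[0,\infty)$, which proves the claim. Consequently,
$$\mu\le\alpha+\frac{2\sigma}{3N}+\frac{\mu+1/\beta}{8N^2}. \tag{5}$$
If $V\ge1/2$, then (5) and Cauchy–Schwarz give
$$\sqrt{35/27}\ \ge\ \frac{11\mu}{12}-\frac1{12\beta}\ \ge\ \frac{11\beta}{12}+\frac3{8\beta}\ \ge\ \sqrt{11/8},$$
a contradiction. If $V\ge1/4$, then $1/\beta\le4\mu$, so (5) gives $\mu<5$ and hence $H(\zeta)\le25/\sigma$. Since $H(\zeta)\ge e^{\zeta^2/2}$ for $\zeta\ge0$, the last stated bound follows from $V\le\mu^2/4$.

For $V\ge\alpha^2/4$ we have $1/\beta\le4\mu/\alpha^2$. The constraints then bound $H(\zeta)$ by a linear function of $\zeta$. This bounds $\zeta$ above, hence also $\mu$, $\beta$ and $1/\beta$, and $\mu>0$ bounds $\zeta$ below. The maximum is therefore attained by compactness. If one constraint were strict there, a small change of $\zeta$ would make both strict, and $V$ could be increased. ∎

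### A.2 Proof of Theorem 4.1

Fix $\varepsilon>0$ and consider the convex cone
$$\mathcal C_\varepsilon=\{y:\|y_\perp\|\le(\sqrt{V(\sigma)}+\varepsilon)y_i\}.$$
The row $J_i(x)$ is the sum of $aw$ over the active neurons. By Lemma A.1, there are three kinds of neuron.

- If $\Gamma>0$, then eventually $aw\in\mathcal C_\varepsilon$, and $aw_i\ge a^2K\to\infty$.
- If $\Gamma<0$, then eventually $aw\in-\mathcal C_\varepsilon$, and $aw\to0$.
- If $\Gamma=0$, then $P\to0$.

Discard the inputs on which a neuron of the third kind is active. Their probability tends to zero. On the remaining inputs, for large $\tau$, we have $J_i(x)\in\mathcal C_{2\varepsilon}$ if a neuron of the first kind is active, and $J_i(x)\in-\mathcal C_\varepsilon$ otherwise. In both cases,
$$\|J_i(x)\|^2\le\big(1+(\sqrt{V(\sigma)}+2\varepsilon)^2\big)J_{ii}(x)^2 .$$
Sum this over $i\in\mathcal R$. A neuron that starts with $aw_i>0$ is of the first kind and always has $P\ge K(0)>0$. So the denominator of the LDR is nonzero with probability bounded away from zero, and the discarded inputs remain negligible after conditioning. Letting $\varepsilon\to0$ proves the bound.

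For sharpness, take a maximizer $(V,\beta,\zeta)$ from Lemma A.2. Let $w_i=1$ and $b=\beta$, and let $w_\perp$ have equal entries off coordinate $i$ and norm $\sqrt V$. Let $p_0$ be a point mass at $s$, where $s_i=-1$ and $s_\perp$ is the multiple of $w_\perp$ that makes $Z_s=\zeta$. For large $d$, this point lies in $[-1,1]^d$.

The equalities in (1) give (4). The difference of the two sides of (3) is therefore a multiple of $(w_\perp,0)$. By homogeneity it is also orthogonal to $z$, so it vanishes. A single positive neuron started at $z$ keeps its direction, and has $\mathrm{LDR}_\tau(\{i\})=\ell(\sigma)$ for all $\tau$. ∎

### A.3 Proof of Proposition 4.2

Consider positive neurons. Negative ones are their images under $x\mapsto-x$, with the same vector $aw$. Suppose $\sigma_k\to0$, unit vectors $z_k$ converge to $z$, and $\liminf K(z_k)\ge\sqrt{2/3}$.

Since $\sqrt{2/3}>1/2$, both strings satisfy $w\cdot s+b\ge0$, that is, $b\ge|w_1+w_2|$. Under this constraint $w_1\le\sqrt{2/3}$, with equality only at $z_*=(2,-1,1)/\sqrt6$. Hence $z=z_*$ and $P(z_k)\to1$.

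Thus for each $\varepsilon'>0$ there is $\gamma<\sqrt{2/3}$ such that, for small $\sigma$, any unit $z$ with $K(z)>\gamma$ has $\|z-z_*\|<\varepsilon'$ and $P>1-\varepsilon'$. For small $\sigma$, the set $\{K>\gamma\}$ contains a fixed spherical cap near $z_*$ inside $\{b>|w_1+w_2|\}$. Some neuron starts in this cap with probability at least $1-e^{-\kappa m}$.

Wherever that neuron is active, the neurons with $\Gamma\le\gamma$ are eventually negligible. All others have $aw$ within angle $O(\varepsilon')$ of $(2,-1)$. The LDR is therefore eventually at most $4/5+O(\varepsilon')$. ∎

### A.4 Dynamics on the Hadamard Rule

We use only the following identities, which survive reflection of a coordinate:
$$\langle s\rangle=0,\qquad\langle ss^\top\rangle=I,\qquad s\cdot\tilde s=n\mathbf 1\{s=\tilde s\}-1.$$
We may thus take $a>0$. The strings split into halves $S_\pm=\{s:s_i=\pm1\}$ of size $h=n/2$. The map $z\mapsto(u_s)$ is a linear bijection onto $\mathbb R^n$, with
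$$\langle u\rangle=b,\qquad\langle us_i\rangle=\alpha w_i,\qquad\langle(u-b)^2\rangle=\alpha^2N^2. \tag{6}$$

At initialization put $\omega=w_i$ and $y_s=w_\perp\cdot s+b$, and let $Q(v)=n^{-1}\#\{s\in S_+:|y_s|\le v\}$. Call the start *admissible* if $\|z\|\le2$, the $y_s$ are distinct, and at least $h/100$ strings in $S_+$ have $y_s+\omega\ge1/10$.

**Lemma A.3.** *For each small $\eta>0$ there is $\sigma_0(\eta)>0$, independent of $d$, with the following property. If $\sigma<\sigma_0(\eta)$, every admissible start has a threshold $y_*$ satisfying*
$$-C\sqrt\eta\le y_*\le|\omega|+C\sqrt\eta,$$
$$y_*\le2|\omega|\,Q(3|\omega|+C\sqrt\eta)+C\sqrt\eta\quad\text{if }\omega<0.$$
*Put $\delta_\pm=h^{-1}\#\{s\in S_-:y_s<y_*\pm2\eta\}$. Each limit direction has a $\delta\in[0,1]$, with $\delta_--2\eta\le\delta\le\delta_+$, for which*
$$\frac{w_i^2}{\|w\|^2}=g(\delta)+O(\eta),\qquad\Gamma=P\sqrt{\frac{1+\delta}2}+O(\eta),$$
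$$1-\frac{\delta_+}2-O(\eta)\le P\le1-\frac\delta2+O(\eta).$$
*Given $s_i=1$, that direction is active with probability $1-O(\eta)$.*

*Proof.* Here $o(1)$ denotes a quantity that tends to zero with $\sigma$ for fixed $\eta$, uniformly in $d$, the start and time.

Change time by $dt=2\sigma aP\,d\tau$, and write primes for $d/dt$. Then $z'=\nabla G/P$ and $\|z\|'=w_i/\|z\|$, so $\|z\|\le2+t$. With $\lambda_s=w_i\varphi(Z_s)/(P\sigma N)$, differentiation gives
$$b'=\langle\lambda\rangle,\qquad w'=e_i+\alpha\langle\lambda s\rangle-\sigma\langle\lambda Z\rangle w/N,$$
$$u_s'=\alpha s_i+\alpha^2\lambda_s+\sigma^2\langle\lambda\rangle-\sigma\langle\lambda Z\rangle\frac{u_s-b}N. \tag{7}$$

For $s,\tilde s$ in the same half, (7) shows that the hyperplane $u_s=u_{\tilde s}$ is invariant. So the order within each half never changes, and $N>0$. Call $s$ *central* if at least $\eta h$ strings of its half have values $\ge u_s$, and at least $\eta h$ have values $\le u_s$. At most $2\eta h$ strings per half are not central. By (6), a central string has $|u_s-b|\le N\sqrt{2/\eta}$ at all times.

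Call $\{|u|\le\sqrt\sigma N\}$ the *layer*. Suppose for now that $P\ge10^{-3}$. Outside the layer, Gaussian decay gives $|\lambda_s|(1+|Z_s|)\le\sigma$ for small $\sigma$. All $\lambda_s$ have the sign of $w_i$, so $\sigma|\langle\lambda Z\rangle|\le\sqrt\sigma|b'|+\sigma^2$. Hence
$$u_s'=s_i+\alpha^2\lambda_s\mathbf 1\{u_s\text{ in the layer}\}+\chi_s,\qquad|\chi_s|\le3\sqrt\sigma(1+|b'|)\Big(1+\frac{|u_s-b|}N\Big). \tag{8}$$
Since $K$ increases, $w_i$ and $b'$ change sign at most once. Thus $\int_0^t|b'|\le4(2+t)$, and for central $s$,
$$\int_0^t|\chi_s|=o(1)(1+t). \tag{9}$$
The layer also has width $o(1)(1+t)$.

*Step 1: the neuron stays active.* At least $n/400$ central strings in $S_+$ start with $u_s\ge1/10-o(1)$. By (8) and (9), they satisfy $u_s(t)\ge1/10+t-o(1)(1+t)$ and never reach the layer. By continuity, $P\ge1/500$ for all time, so (8) always applies. These strings also bound $\|z\|$ below, so $t\to\infty$ as $\tau\to\infty$.

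*Step 2: the phase $w_i<0$.* Let $t_0$ be the first time at which $w_i\ge0$, and set $y_*=t_0+\omega$. If $\omega\ge0$, then $t_0=0$ and $y_*=\omega$. Suppose $\omega<0$. Until $t_0$ we have $\lambda\le0$ and $\|z\|\le2$.

A central string in $S_-$ falls at least at unit speed, up to the error (9), while its value stays bounded. So $t_0$ is bounded in terms of $\eta$. The first and last visits of this string to the layer in $[0,t_0]$ are then $o(1)$ apart. Hence $u_s(t_0)-u_s(0)=-t_0+o(1)$.

A central string in $S_+$ that avoids the layer rises by $t_0+o(1)$. One that meets the layer has $-t_0-o(1)\le u_s(0)\le o(1)$, and rises by an amount between $-o(1)$ and $t_0+o(1)$. Let $q\le1/2$ be the fraction of all strings that are of this last type.

By (6), $\alpha|\omega|=\langle(u(t_0)-u(0))s_i\rangle$. Noncentral strings contribute $O(\sqrt\eta)$ by Cauchy–Schwarz. Therefore
$$(1-q-2\eta)t_0-O(\sqrt\eta)\le|\omega|\le t_0+O(\sqrt\eta).$$
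It follows that $t_0\le2|\omega|+O(\sqrt\eta)$, that $q\le Q(3|\omega|+O(\sqrt\eta))$, and that $-O(\sqrt\eta)\le y_*\le qt_0+O(\sqrt\eta)$. These give the stated bounds on $y_*$.

For either sign of $\omega$, each central $s\in S_-$ has $u_s(t_0)=y_s-y_*+o(1)$.

*Step 3: strings below the threshold stay off.* Let $s\in S_-$ be central with $y_s<y_*-2\eta$. By (8) and (9),
$$u_s(t)\le-\eta-(t-t_0)+o(1)(1+t)\qquad(t\ge t_0),$$
and the string never returns to the layer. Eventually $u_s/\|z\|\le-1/2$.

*Step 4: strings above the threshold stay on.* After $t_0$, central strings in $S_+$ have $u_s'\ge1-o(1)(1+\|z'\|)$. Since $\|z'\|^2\ge\langle u'^2\rangle$, this gives $\|z'\|\ge1/2$. While $0\le K\le20\sigma$, the radial speed $K/P$ is $o(1)$. Writing $z'_{\rm tan}$ for the component of $z'$ orthogonal to $z$, we get
$$K'=\frac{P\|z'_{\rm tan}\|^2}{\|z\|}\ge\frac1{C(2+t)}.$$
So $K\ge20\sigma$ from some time $t_1=t_0+o(1)$ onward.

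Let $s\in S_-$ be central with $y_s\ge y_*+2\eta$. Then $u_s(t_1)>0$. If $u_s$ reached zero later, we would have $\lambda_s\ge\varphi(0)K/\sigma>7$. Also $|\langle\lambda Z\rangle|\le\lambda_s$ at that time, because $|Z|\varphi(Z)\le\varphi(0)$. Equation (7) would give $u_s'\ge-1+(1-o(1))\lambda_s>0$, which is impossible at a first zero. Hence $u_s>0$ forever.

*Step 5: the limit.* Scale a limit direction so that $\|z\|^2=w_i$. Then $\|z\|\le1$, and (3) says $z'=z$. Thus (8) holds with $u_s'=u_s$ and $b'=b$. In particular $\langle\chi^2\rangle=o(1)$, and $\chi_s=o(1)$ for central $s$.

Every string is either in the layer or has $u_s=s_i+\chi_s$. So noncentral strings contribute $O(\eta)$ to $\langle|u|\rangle$. Since $\lambda\ge0$, central strings in $S_+$ have $u_s=1+o(1)$. Central strings in $S_-$ have $u_s=-1+o(1)$ or lie in the layer. Let $\delta h$ be the number with $u_s=-1+o(1)$. Steps 3 and 4 give $\delta_--2\eta\le\delta\le\delta_+$. By (6),
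$$w_i=\frac{1+\delta}2+O(\eta),\qquad b=\frac{1-\delta}2+O(\eta).$$
Together with $\|w\|^2=w_i-b^2$ and $\Gamma=P\sqrt{w_i}$, this proves the formulas for the local share and the rate.

The strings of Step 4 lie in the layer with $Z_s\ge0$ and $\lambda_s=1+o(1)$. Hence $\varphi(Z_s)=O(\sigma)$ and $\Phi(Z_s)=1-o(1)$. The claims about activation follow. ∎

### A.5 Proof of Theorem 4.3

Take $\sigma_{\rm init}^2=1/n$. Then $(w_\perp\cdot s)_s$ is a standard Gaussian vector centered separately on $S_+$ and $S_-$. Since $r=\sqrt2$, the bias has variance $1/h$. So on each half the $y_s$ are independent standard normals. They are independent of $\omega\sim\mathcal N(0,1/n)$.

A start is inadmissible with probability at most $4e^{-0.13h}$. Indeed, $\Pr(|\omega|>1/2)\le2e^{-h/4}$ and $\Pr(\|z\|>2)\le(2/e)^h$. Also $\Pr(y_s\ge0.6)>0.27$, so by Hoeffding's inequality fewer than $h/100$ strings in $S_+$ have $y_s\ge0.6$ with probability at most $e^{-0.13h}$.

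Choose $\Delta=C'\sqrt\eta$ so that $y_*-2\eta\ge-\Delta$ for all admissible starts, and $y_*+2\eta\le\Delta$ when also $|\omega|\le\sqrt\eta$. Let
$$I(v)=v\log(2v)+(1-v)\log(2-2v).$$
Then $I(1/3)=\frac13\log\frac{32}{27}<0.06$ and $e^{I(1/3)/2}>1.028$. It suffices to prove the claims for small $\varepsilon$, with errors $O(\varepsilon)$. In parts 1 and 2, fix $\eta$ small in terms of $\varepsilon$ and take $\sigma_0=\sigma_0(\eta)$.

**Part 1.** Except with probability exponentially small in $d$, a start is admissible, has $|\omega|\le\sqrt\eta$, and has a fraction $1/2+O(\sqrt\eta)$ of $S_-$ below each of $\pm\Delta$. Lemma A.3 then gives local share $g(1/2)+O(\sqrt\eta)$. A union bound over the $md$ neurons proves the claim for small $\kappa$.

**Part 2.** Let $\pi=\Pr(\Gamma\ge F(1/3))$. Consider the admissible starts for which $|\omega|\le\sqrt\eta$, exactly $\lfloor(1/3-\varepsilon)h\rfloor$ strings in $S_-$ have $y_s<-\Delta$, and the other strings in $S_-$ have $y_s>\Delta$. By Lemma A.3 they have $\Gamma>F(1/3)$. By Stirling's formula, for large $d$,
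$$\pi\ge e^{-h(I(1/3-\varepsilon)+O(\sqrt\eta))}.$$

Conversely, if an admissible start has a limit with $\delta\le v$, at most $(v+2\eta)h$ strings in $S_-$ lie below $-\Delta$. For $v\in[1/4,2/5]$, the Chernoff bound shows that this has probability at most $e^{-h(I(v)-O(\sqrt\eta))}$.

For admissible starts $\Gamma\le F(\delta)+O(\eta)$, so $\Gamma\ge F(1/3)$ forces $\delta\le1/3+O(\eta)$. Hence $\pi\le1.028^{-d}$. Moreover, the probability of being inadmissible or of having a limit with $\delta\le1/3-2\varepsilon$ is $o(\pi)$ as $d\to\infty$.

Take $m=\lceil1/\pi\rceil$. With probability tending to $1/e$, exactly one neuron of output $i$ has $\Gamma\ge F(1/3)$, and all its limits have $\delta=1/3+O(\varepsilon)$. The formula for $\Gamma$ then gives $P\ge5/6-O(\varepsilon)$. This neuron eventually dominates wherever it is active, and its local share is $4/5+O(\varepsilon)$. So
$$\liminf_\tau\big(1-\mathrm{LDR}_\tau(\{i\})\big)\ge\tfrac56\cdot\tfrac15-O(\varepsilon).$$
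The $d$ outputs are independent, so this happens for some $i$ with probability tending to one.

**Part 3.** Take $\eta=e^{-d}$ and $\sigma_1(d)=\sigma_0(\eta)$. Let $B=\#\{s\in S_-:y_s<0\}$, which is $\mathrm{Bin}(h,1/2)$. Put $l=\lfloor h/3\rfloor$, $\pi=\Pr(B\le l+1)$ and $m=\lceil1/\pi\rceil$. Then $m=e^{hI(1/3)+o(h)}\ge1.028^d$.

With probability tending to one, all $md$ starts are admissible and have no $y_s$ in $[-\Delta,0)$. On this event every neuron has $\delta_-\ge B/h$, and so $\Gamma\le F(B/h)+O(\eta)$.

Call a start *clean* if
$$-n^{-1/2}\le\omega<0,\qquad Q(4n^{-1/2})\le4n^{-1/2},\qquad y_s\notin[0,9/n]\text{ for all }s\in S_-.$$
Given $B$, a start is clean with probability bounded below by an absolute constant. The first condition has constant probability and is independent of $y$. The third has probability at least $(1-9/n)^h$ given the signs on $S_-$. Given the values on $S_-$, each $y_s$ on $S_+$ is Gaussian with variance $1-1/h$, so the second has probability at least $1/2$ by Markov's inequality.

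On the event above, a clean start has $y_*+2\eta\le9/n$. Hence $\delta_-=\delta_+=B/h$ and $\Gamma=F(B/h)+O(\eta)$.

The ratios of consecutive binomial probabilities show that $\Pr(B=l)$ and $\Pr(B=l+1)$ are both at least $\pi/C$. So each output has the following configuration with probability bounded below:

- one positive neuron is clean with $B=l$;
- one negative neuron is clean with $B=l+1$;
- all other neurons have $B\ge l+2$.

Some output has this configuration with probability tending to one. Consecutive values $F(B/h)$ near $B=l$ differ by order $1/h$, which is much larger than $\eta$. Thus the positive neuron grows strictly faster than the negative one, and both grow strictly faster than the rest.

The positive neuron is eventually active with probability $1-O(\eta)$ given $s_i=1$, and the negative one with probability $1-O(\eta)$ given $s_i=-1$. Wherever either is active, the faster active one dominates $J_i$. Both have local share $g(1/3)+O(1/h)=4/5+O(1/h)$. ∎

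### A.6 Proof of Theorem 4.4

**The best axis direction is not optimal.** Let $\beta$ maximize $K$ over the directions $(e_i,\beta)$, and put $\zeta=(\beta-\alpha)/\sigma$ and $\zeta_+=(\beta+\alpha)/\sigma$. The maximum is
$$K_{\rm ax}=\frac P{\sqrt{1+\beta^2}},\qquad P=\frac{\Phi(\zeta)+\Phi(\zeta_+)}2.$$
Negative neurons have the same maximum on the axis.

As $\sigma\to0$, biases slightly above $1$ give $K_{\rm ax}\ge1/\sqrt2-o(1)$. Biases at most $1-\varepsilon$, for fixed $\varepsilon>0$, give at most $1/2+o(1)$. It follows that $\beta\to1$, $P\to1$ and $\zeta\to\infty$. The Gaussian tails at $\zeta_+$ are smaller than every power of $\sigma$. Stationarity in $\beta$ therefore gives
$$\frac{\varphi(\zeta)}P=\frac{2\sigma\beta}{1+\beta^2}+O(\sigma^4). \tag{10}$$
Thus $\zeta\sim\sqrt{2\log(1/\sigma)}$, and $q:=1-\Phi(\zeta)\sim\sigma/\zeta$.

Now subtract $2\alpha$ from $u_s$ on a fraction $\delta$ of $S_-$. By (6), the new neuron has $w_i=1+\delta$, $b=\beta-\alpha\delta$ and $N^2=1+4\delta-\delta^2$. Its value of $K$ is at least
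$$\psi(\delta)=\frac{(1+\delta)\big[\Phi(\zeta_+/N)+(1-\delta)\Phi(\zeta/N)\big]}{2\sqrt{N^2+(\beta-\alpha\delta)^2}},$$
where $\psi(0)=K_{\rm ax}$. Differentiating,
$$(\log\psi)'(0)=1-\frac{2-\alpha\beta}{1+\beta^2}-\frac{\Phi(\zeta)}{2P}-\frac{\zeta\varphi(\zeta)}P+O(\sigma^3).$$
We have $\Phi(\zeta)/(2P)\le1/2-q/4+O(\sigma^3)$. Using (10) and the identity $1+\beta^2-2\alpha\beta=\sigma^2(1+\zeta^2)$, we obtain
$$(\log\psi)'(0)\ge\frac q4-\frac{3\sigma^2(1+\zeta^2)}{2(1+\beta^2)}-O(\sigma^3).$$
This is positive for small $\sigma$. The function $\psi$ does not depend on $d$, so taking $\delta=1/h$ shows that $\max K>K_{\rm ax}$ for large $d$.

**Averaging over neurons cannot restore locality.** Fix $\gamma$ strictly between $K_{\rm ax}$ and $\max K$. Let $\mathcal Z$ be the compact set of critical unit vectors with $|G|\ge\gamma$. On $\mathcal Z$ we have $w_i\neq0$, $w_\perp\ne0$ and, by Lemma A.1, $b>0$. For a probability measure $\nu$ on $\mathcal Z$, put
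$$f_\nu(x)=\int\operatorname{sgn}(w_i)[w\cdot x+b]_+\,d\nu,\qquad\Psi(\nu)=\mathbb E\|(\nabla f_\nu(x))_\perp\|^2.$$
The probability that two neurons are both active is continuous in their directions. So $\Psi$ is weakly continuous and attains a minimum $c_0$.

Suppose $\Psi(\nu)=0$. As $x$ has a positive density, $f_\nu(x)=f_\nu(x_ie_i)$ everywhere. Let $\mu=\operatorname{sgn}(w_i)\nu$. Let $\mu_0$ be its image under normalized projection onto the circle $\{w_\perp=0\}$, weighted by the length of the projection. Since $2[v]_+=|v|+v$,
$$T(x,y):=\int|w\cdot x+by|\,d(\mu-\mu_0)=-\int w_\perp\cdot x\,d\mu$$
for $y=1$. Homogeneity and continuity extend this to all $y\ge0$. At $y=0$ the left side is even in $x$ and the right side is odd, so both vanish. As $T$ is even, $T\equiv0$.

A finite even signed measure on the sphere is determined by the function $X\mapsto\int|z\cdot X|$ (Schneider, 2014, §3.5). So the even part of $\mu-\mu_0$ is zero. But $\mu$ is nonzero, lives in the open hemisphere $b>0$, and gives no mass to the circle. This contradiction shows that $c_0>0$.

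With probability tending to one as $m\to\infty$, some neuron starts with $K>\gamma$. Weight the neuron directions in proportion to $a^2$. Every limit point of these probability measures, as $\tau\to\infty$, is then supported on $\mathcal Z$. Since $\|J_i(x)\|\le\sum_ja_{ij}^2$,
$$\liminf_\tau\big(1-\mathrm{LDR}_\tau(\{i\})\big)\ge\liminf_\tau\frac{\mathbb E\|J_i(x)_\perp\|^2}{(\sum_ja_{ij}^2)^2}\ge c_0.$$
Take the least $c_0$ and a union bound over the $d$ outputs. ∎

### A.7 Proof of Proposition 5.1

We use the usual path bound (cf. Neyshabur et al., 2015). Let $z_j=(w_j,b_j)$ be the first-layer neurons, and let $W_2,\dots,W_L$ be the later weight matrices. Put $v=|W_L|\cdots|W_2|$, with absolute values taken entrywise. For almost every $x$,
$$\nabla f_i(x)=\sum_jq_j(x)\mathbf 1\{w_j\cdot x+b_j>0\}\,w_j,\qquad|q_j(x)|\le v_j.$$
Let $K_*=\max_{\|z\|=1}|G(z)|$. Stein's lemma, Cauchy–Schwarz and the AM–GM inequality give
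$$\sigma^{-1}\mathbb E[\xi_if_i]\le\sum_jv_j|G(z_j)|\le K_*\sum_jv_j\|z_j\|\le K_*L^{-L/2}.$$
A single path through an optimal neuron attains this value, so a maximizer makes each inequality an equality.

Hence, whenever $v_j\|z_j\|>0$, the direction of $z_j$ maximizes $|G|$, and $q_j(x)$ has the sign of $(w_j)_i$ almost everywhere on the neuron's active set. By Lemma A.1, every term of $\nabla f_i(x)$ lies in the convex cone $\mathcal C_0$ of Section A.2. So does their sum, which proves the claim. ∎
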